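\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\n}[1]{\mathit{#1}}
\newcommand{\Res}{\mathit{Res}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\ty}{\mathit{type}}
\newcommand{\subc}{\mathit{sc}}
\newcommand{\subp}{\mathit{sp}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\rng}{\mathit{rng}}
\newcommand{\VR}{\mathcal{V}_{\mathit{RDF}}}
\newcommand{\VS}{\mathcal{V}_{\mathit{RDFS}}}
\newcommand{\VE}{\mathcal{V}_{\mathit{ERDF}}}
\newcommand{\mR}{\models^{\mathit{RDFS}}}
\newcommand{\mE}{\models^{\mathit{ERDF}}}
\newcommand{\mS}{\models^{\mathit{st}}}
\newcommand{\OG}{\langle G,\emptyset\rangle}
\newcommand{\prf}[1]{\medskip\noindent{\bf Proof of #1:}\ }

\title{A Short Proof that Extended RDF\\ Conservatively Extends RDFS}
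\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended RDF (ERDF), due to Analyti, Antoniou, Dam\'asio, and Wagner, adds two negations and derivation rules to RDF(S). Its main result is a conservativity theorem: between RDF graphs that mention neither the ERDF vocabulary nor Skolem names, RDFS entailment, ERDF entailment, and stable model entailment with the empty program all coincide. The last two also coincide when the premise is any ERDF graph and the conclusion is a closed disjunction of existentially quantified conjunctions of ERDF triples, without Skolem names. In this paper, we give a short proof that uses no fixpoint construction and no induction. An RDFS interpretation becomes an ERDF interpretation, on the same domain, once everything that is not true is declared false. A stable model is obtained by intersecting the Herbrand models contained in a given one. One axiomatic triple is misprinted in the published definition of ERDF. We use the triple that appears in the original proof, and we show that the theorem fails for the printed one.
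\end{abstract}

\section{Introduction}

Data on the Semantic Web are written by one party and reasoned about by another. For this reason, a language that extends RDF(S) (Klyne \& Carroll, 2004; Hayes, 2004) should leave the consequences of existing RDF data as they are. {\em Extended RDF} (ERDF), defined by Analyti, Antoniou, Dam\'asio, and Wagner (2008a), adds weak negation, strong negation, and derivation rules to RDF(S). Following Partial Logic (Herre, Jaspars, \& Wagner, 1999), it gives each property a truth extension and a falsity extension. Two new classes, $\n{TotalProperty}$ and $\n{TotalClass}$, collect the properties and classes that have no truth-value gaps. The intended models of an ontology are its {\em stable models}.

The main result of Analyti et al.\ (2008a, Propositions 3.2, 6.2, and 6.3) is that these additions are conservative. Let $G,G'$ be RDF graphs that do not mention the two new classes, and assume that $G'$ contains no Skolem name of $G$. Then,
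\[
G \mR G' \quad\text{iff}\quad G \mE G' \quad\text{iff}\quad \OG \mS G'.
\]
The second equivalence also holds if $G$ is any ERDF graph and $G'$ is an ERDF graph or an ERDF $d$-formula (Section~\ref{sec:int}) without Skolem names of $G$.

The difficulty in the first equivalence is that RDF graphs can speak about the built-in vocabulary. As an example, consider the triple
\[
\n{subPropertyOf}(\n{subClassOf},\ty),
\]
which makes every class an instance of itself. If $\n{TotalProperty}$ is added to a model of this triple as a new resource, then it acquires an instance, and that instance must be made total. The original proof does add two new resources. It closes the truth and falsity extensions under twenty-three rules, establishes four invariants by induction, and then checks coherence and satisfaction by case analyses.

No new resources are needed. An RDFS interpretation is two-valued, so we may regard {\em all} its properties and classes as total. Then, $\n{TotalProperty}$ can denote the resource already denoted by $\n{Property}$, and $\n{TotalClass}$ the one denoted by $\n{Class}$. No truth extension changes, and there is nothing to close.

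Our contributions are the following:
\begin{enumerate}
\item We prove the first equivalence by this observation (Proposition~\ref{prop:rdfs}).
\item We prove the second equivalence, in the general form above, by taking one inverse image and one intersection (Proposition~\ref{prop:st}). The inverse image is taken from the original proof, but we apply it without a separate skolemization lemma. The intersection shows that every Herbrand model of $\OG$ contains a stable model, which the original proof asserts without argument.
\item We note a misprint. The published definition makes $\n{TotalProperty}$ a subclass of $\n{Class}$, whereas the published proof makes it a subclass of $\n{Property}$. We follow the proof, and show that the first equivalence is false for the printed axiom (Proposition~\ref{prop:misprint}).
\end{enumerate}
As in the original theorem, ERDF interpretations are coherent, and RDFS semantics is that of the 2004 Recommendation, including XML literals and the infinitely many container membership properties. No result of Analyti et al.\ is assumed.

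The paper proceeds as follows. Section~\ref{sec:int} recalls the definitions. Section~\ref{sec:rdfs} compares ERDF entailment with RDFS entailment, and Section~\ref{sec:st} compares it with stable model entailment. Section~\ref{sec:rel} discusses related work and Section~\ref{sec:con} concludes. Appendix~A matches our notation with the original definitions. Appendix~B contains the whole proof. Appendix~C, on which the proof does not depend, examines two details of the published definition.

\section{ERDF Graphs \& Interpretations}\label{sec:int}

In this section, we recall the syntax and semantics of ERDF, writing an interpretation as a set of facts.

A {\em name} is a URI reference or a literal, and a {\em vocabulary} is a set of names. The built-in vocabularies are $\VR$ and $\VS$ (see Appendix~A), and $\VE=\{\n{TotalClass},\n{TotalProperty}\}$. We omit namespaces, and write $\subc$, $\subp$, $\dom$, $\rng$, $\n{CMP}$ for $\n{subClassOf}$, $\n{subPropertyOf}$, $\n{domain}$, $\n{range}$, $\n{ContainerMembershipProperty}$.

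An {\em ERDF triple} is an expression $p(s,o)$ or $\neg p(s,o)$, where $p$ is a URI reference and $s,o$ are names or variables. An {\em ERDF graph} $G$ is a set of ERDF triples. Its names form the set $V_G$ and its variables the set $\Var(G)$. An {\em RDF graph} is an ERDF graph with no negative triple and no literal in subject position. A map is applied to a triple by applying it in all three positions and keeping the sign.

\begin{definition}[Structure, satisfaction]{\em
A {\em structure} $I$ of a vocabulary $V$ consists of:
\begin{itemize}
\item A non-empty set $\Res_I$ of resources.
\item A denotation $I:V\to\Res_I$, which sends plain literals to themselves and well-typed XML literals to their XML values.
\item A set of {\em facts} of the form $p(x,y)$ or $\neg p(x,y)$, where $p,x,y\in\Res_I$.
\end{itemize}
We write $I\models G$ iff $V_G\subseteq V$ and there is a valuation $v:\Var(G)\to\Res_I$ such that the combined map $[I+v]$ sends every triple of $G$ to a fact of $I$. $\Box$}
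\end{definition}

{\em ERDF formulas} are built from triples by $\sim,\neg,\wedge,\vee,\supset,\exists,\forall$. A {\em $d$-formula} is a disjunction of existentially quantified conjunctions of ERDF triples, with no free variables. Since $\wedge,\vee,\exists$ have their usual meaning, $I$ satisfies a $d$-formula iff it satisfies one of the disjuncts, read as a graph. We will never need to evaluate any other formula.

The semantic conditions are listed in Table~\ref{tab}. There, variables range over all resources, names stand for their denotations, and $\neg p(x,y)$ is a fact in its own right. We call $p$ a {\em property} if $\ty(p,\n{Property})$ is a fact, and $c$ a {\em class} if $\ty(c,\n{Class})$ is a fact.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}\hline
 & Clause & Origin\\\hline\hline
R1 & $p(x,y)\to\ty(p,\n{Property})$ & Def.\ 3.1\\
R2 & $\ty(x,\n{Resource})$ & 2\\
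R3 & $\ty(l,\n{Literal})$, for each plain literal $l\in V$ & Def.\ 3.1\\
R4 & $\dom(p,c)\wedge p(x,y)\to\ty(x,c)$ & 3\\
R5 & $\rng(p,c)\wedge p(x,y)\to\ty(y,c)$ & 4\\
R6 & $\ty(c,\n{Class})\to\subc(c,\n{Resource})\wedge\subc(c,c)$ & 5, 7\\
R7 & $\subc(c,d)\to\ty(c,\n{Class})\wedge\ty(d,\n{Class})$ & 6\\
R8 & $\subc(c,d)\wedge\ty(x,c)\to\ty(x,d)$ & 6\\
R9 & $\subc(c,d)\wedge\subc(d,e)\to\subc(c,e)$ & 7\\
R10 & $\ty(p,\n{Property})\to\subp(p,p)$ & 9\\
R11 & $\subp(p,q)\to\ty(p,\n{Property})\wedge\ty(q,\n{Property})$ & 8\\
R12 & $\subp(p,q)\wedge p(x,y)\to q(x,y)$ & 8\\
R13 & $\subp(p,q)\wedge\subp(q,r)\to\subp(p,r)$ & 9\\
R14 & $\ty(c,\n{Datatype})\to\subc(c,\n{Literal})$ & 10\\
R15 & $\ty(p,\n{CMP})\to\subp(p,\n{member})$ & 11\\
R16 & $\ty(l,\n{XMLLiteral})$, for each well-typed XML literal $l\in V$ & 14\\
R17 & the RDF and RDFS axiomatic triples (Appendix A) & 16\\\hline
E1 & $\neg p(x,y)\to\ty(p,\n{Property})$ & Def.\ 3.1\\
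E2 & $\subc(c,d)\wedge\neg\ty(x,d)\to\neg\ty(x,c)$ & 6\\
E3 & $\subp(p,q)\wedge\neg q(x,y)\to\neg p(x,y)$ & 8\\
E4 & $\neg\ty(l,\n{Literal})$, for each ill-typed XML literal $l\in V$ & 15\\
E5 & $\subc(\n{TotalClass},\n{Class})$ and $\subc(\n{TotalProperty},\n{Property})$ & 17, corrected\\\hline
T1 & $\ty(c,\n{TotalClass})\to\ty(x,c)\vee\neg\ty(x,c)$ & 12\\
T2 & $\ty(p,\n{TotalProperty})\to p(x,y)\vee\neg p(x,y)$ & 13\\\hline
C & $p(x,y)$ and $\neg p(x,y)$ are not both facts & Def.\ 3.2\\\hline
\end{tabular}
\caption{The semantic conditions. The last column refers to Analyti et al.\ (2008a), and a bare number is a condition of their Definition 3.7.}\label{tab}
\end{table}

\begin{definition}[RDFS interpretation, ERDF interpretation]\label{def:int}{\em
Let $I$ be a structure of a vocabulary $V\supseteq\VR\cup\VS$.
\begin{itemize}
\item $I$ is an {\em RDFS interpretation} iff it has only positive facts, it satisfies R1--R17, and $\ty(l,\n{Literal})$ is not a fact for any ill-typed XML literal $l\in V$.
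\item $I$ is an {\em ERDF interpretation} iff $\VE\subseteq V$ and $I$ satisfies all the clauses of Table~\ref{tab}.
\end{itemize}
We write $G\mR F$ (resp.\ $G\mE F$) iff every RDFS (resp.\ ERDF) interpretation that satisfies $G$ also satisfies $F$. $\Box$}
\end{definition}

Note that no clause mentions equality. Moreover, R1--R17 and E1--E5 are {\em Horn}: each requires certain facts to be present whenever certain others are.

\section{ERDF Entailment \& RDFS Entailment}\label{sec:rdfs}

In this section, we show that the two kinds of interpretation differ only in parts that an RDF graph without the ERDF vocabulary cannot observe.

\begin{definition}[Completion]{\em
Let $I$ be an RDFS interpretation of $V$. Its {\em completion} $I^*$ is the structure of $V\cup\VE$ such that:
\begin{itemize}
\item The resources, the positive facts, and the denotations of names outside $\VE$ are those of $I$.
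\item $I^*(\n{TotalClass})=I(\n{Class})$ and $I^*(\n{TotalProperty})=I(\n{Property})$.
\item $\neg p(x,y)$ is a fact iff $p$ is a property and $p(x,y)$ is not a fact. $\Box$
\end{itemize}}
\end{definition}

For example, if $\n{cites}(a,b)$ is a fact of $I$ and $\n{cites}(b,a)$ is not, then $\neg\n{cites}(b,a)$ is a fact of $I^*$, and $\n{cites}$ is a total property there. Of course, $I^*$ need not be an intended model of anything. It serves only as a countermodel.

\begin{lemma}\label{lem:comp}{\em
The completion of an RDFS interpretation is an ERDF interpretation. Conversely, deleting the negative facts of an ERDF interpretation leaves an RDFS interpretation.}
\end{lemma}

The first equivalence, which is Proposition 3.2 of Analyti et al.\ (2008a), follows at once.

\begin{proposition}\label{prop:rdfs}{\em
Let $G,G'$ be RDF graphs that contain no name of $\VE$. Then, $G\mR G'$ iff $G\mE G'$.}
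\end{proposition}

\section{Herbrand Models \& Stable Model Entailment}\label{sec:st}

In this section, we turn a model of an ERDF graph $G$ first into a Herbrand model, and then into a stable model, of the ontology $O=\OG$.

Each $x\in\Var(G)$ is assigned its own {\em Skolem name} $\sk(x)$, a URI reference that is not built in and does not occur in $G$. Replacing every $x$ by $\sk(x)$ gives the ground graph $\sk(G)$. Let $V_O=V_{\sk(G)}\cup\VR\cup\VS\cup\VE$.

\begin{definition}[Herbrand model]{\em
A {\em Herbrand interpretation} of $O$ is an ERDF interpretation of $V_O$ in which every name, other than a well-typed XML literal, denotes itself and every resource is denoted by a name. It is a {\em Herbrand model} of $O$ iff it satisfies $\sk(G)$. $\Box$}
\end{definition}

XML values are not names, and they correspond one-to-one to the well-typed XML literals. We therefore identify each of these literals with its value. Then, a Herbrand model is simply a set of facts over $V_O$ that contains $\sk(G)$ and satisfies Table~\ref{tab}. The ordering of Herbrand interpretations used by Analyti et al.\ (2008a, Definition 4.7) is inclusion of these sets.

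In general, a stable model of $\langle G,P\rangle$ is the end of a chain of Herbrand interpretations (Analyti et al., 2008a, Definition 5.1). The first member is minimal among those satisfying $\sk(G)$. Each further member is a minimal extension of its predecessor that satisfies the conclusions of the applicable rules of $P$. For $P=\emptyset$, the chain is constant, and the definition reads as follows.

\begin{definition}[Stable model entailment, empty program]{\em
A {\em stable model} of $O=\OG$ is a Herbrand model of $O$ that is minimal under inclusion. We write $O\mS F$ iff every stable model of $O$ satisfies $F$. $\Box$}
\end{definition}

The following lemma produces a Herbrand model from an arbitrary model.

\begin{lemma}\label{lem:pull}{\em
Let $I$ be an ERDF interpretation that satisfies $G$ under the valuation $u$. Define $h:V_O\to\Res_I$ by $h(\sk(x))=u(x)$ for $x\in\Var(G)$, and $h(a)=I(a)$ for all other names $a$. Then, the facts over $V_O$ that $h$ sends to facts of $I$ form a Herbrand model of $O$.}
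\end{lemma}

Since $V_O$ is infinite, the existence of a minimal model inside a given one needs a proof. Herbrand models are not closed under intersection. For example, if $p$ is declared total, then one model may contain $p(s,o)$ and another $\neg p(s,o)$, and their intersection violates T2. However, two models contained in the same coherent model cannot disagree in this way.

\begin{lemma}\label{lem:least}{\em
Let $J$ be a Herbrand model of $O$. The intersection of all Herbrand models of $O$ that are contained in $J$ is a stable model of $O$.}
\end{lemma}

The two lemmas yield Proposition 6.2 of Analyti et al.\ (2008a).

\begin{proposition}\label{prop:st}{\em
Let $G$ be an ERDF graph, and let $F$ be an ERDF formula or ERDF graph that contains no Skolem name of $G$.
\begin{enumerate}
\item If $G\mE F$ then $\OG\mS F$.
\item If $F$ is a $d$-formula or an ERDF graph, and $\OG\mS F$, then $G\mE F$.
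\end{enumerate}}
\end{proposition}

Combining Propositions~\ref{prop:rdfs} and~\ref{prop:st}, we obtain their Proposition 6.3.

\begin{proposition}\label{prop:main}{\em
Let $G,G'$ be RDF graphs that contain no name of $\VE$, such that $G'$ contains no Skolem name of $G$. Then, $G\mR G'$ iff $\OG\mS G'$.}
\end{proposition}

\section{Related Work}\label{sec:rel}

In this section, we identify the sources of the ideas used above.

Analyti et al.\ (2008a), extending their conference paper (Analyti et al., 2005), give the only proof of the theorem that is known to us, and it is the work closest to ours. The deletion of negative facts in Lemma~\ref{lem:comp} and the inverse image in Lemma~\ref{lem:pull} both come from that proof. It also uses an auxiliary map that sends the two new resources to the denotations of $\n{Class}$ and $\n{Property}$. In contrast, we make this identification in the model itself and take falsity extensions as large as possible, which removes the closure and its analysis. The use of coherence in Lemma~\ref{lem:least} is the idea behind their Proposition 4.2, which says that Herbrand interpretations differing on a total property are incomparable.

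Herre et al.\ (1999) develop Partial Logic with two negations. That a classical interpretation is a total and coherent partial interpretation is a standard fact in that setting. The completion adds to it the remark that, in RDFS, totalness can be declared using resources that are already present.

Hayes (2004) and ter Horst (2005) use Herbrand interpretations to study RDF(S) entailment, and de Bruijn and Heymans (2010) axiomatize RDFS by Horn formulas. Dam\'asio, Analyti, and Antoniou (2010) specify ERDF semantics by rules. We claim no novelty for the clausal form of Table~\ref{tab}. The closure of Horn models under intersection is classical (van Emden \& Kowalski, 1976). Looking for a least model after a candidate model has settled the non-Horn choices is familiar from Gelfond and Lifschitz (1988).

Analyti et al.\ (2008b) and Analyti, Dam\'asio, and Antoniou (2015) study the decidable $\#n$-stable model semantics, which also extends RDFS entailment. Straccia and Casini (2022) add negative statements to a fragment of RDFS, under a four-valued semantics. These semantics differ from the one considered here.

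\section{Conclusions}\label{sec:con}

We have reproved the conservativity theorem for ERDF, with its original hypotheses and with the axiomatic triple used in its original proof. The argument consists of a complement, an inverse image, and an intersection. The last two steps depend only on the shape of the semantic conditions, so they apply unchanged if further equality-free Horn clauses over the built-in vocabulary are added. We have not considered ontologies with rules, or the separate undecidability result of Analyti et al.\ (2008a). It would be interesting to see how much of the argument survives for the incoherent interpretations that they propose as future work, since Lemma~\ref{lem:least} relies on coherence.

\appendix
\setcounter{section}{1}
\section*{Appendix A: RDF(S) Semantics}

The RDF axiomatic triples (Hayes, 2004) are $\ty(\n{nil},\n{List})$ and $\ty(p,\n{Property})$, for $p$ among $\ty$, $\n{subject}$, $\n{predicate}$, $\n{object}$, $\n{first}$, $\n{rest}$, $\n{value}$, $\_1,\_2,\ldots$ The RDFS axiomatic triples are $\dom(p,c)$ and $\rng(p,d)$, for each row of the following table,
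\begin{center}\small
\begin{tabular}{|l|l|l|}\hline
$p$ & $c$ & $d$\\\hline\hline
$\ty$ & $\n{Resource}$ & $\n{Class}$\\
$\dom$, $\rng$ & $\n{Property}$ & $\n{Class}$\\
$\subp$ & $\n{Property}$ & $\n{Property}$\\
$\subc$ & $\n{Class}$ & $\n{Class}$\\\hline
$\n{subject}$, $\n{predicate}$, $\n{object}$ & $\n{Statement}$ & $\n{Resource}$\\
$\n{first}$ & $\n{List}$ & $\n{Resource}$\\
$\n{rest}$ & $\n{List}$ & $\n{List}$\\
$\n{comment}$, $\n{label}$ & $\n{Resource}$ & $\n{Literal}$\\
$\n{member}$, $\n{seeAlso}$, $\n{isDefinedBy}$, $\n{value}$, $\_1,\_2,\ldots$ & $\n{Resource}$ & $\n{Resource}$\\\hline
\end{tabular}
\end{center}
together with:
\begin{gather*}
\subc(\n{Alt},\n{Container}),\quad \subc(\n{Bag},\n{Container}),\quad \subc(\n{Seq},\n{Container}),\\
\subc(\n{CMP},\n{Property}),\quad \subc(\n{Datatype},\n{Class}),\quad \subc(\n{XMLLiteral},\n{Literal}),\\
\subp(\n{isDefinedBy},\n{seeAlso}),\quad \ty(\n{XMLLiteral},\n{Datatype}),\quad \ty(\_i,\n{CMP})\ \text{ for } i\geq 1.
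\end{gather*}
The names occurring in all these triples make up $\VR\cup\VS$.

Definition~\ref{def:int} differs from the original definitions only in notation, apart from the correction in E5. The components that they list separately are recovered from the facts as follows:
\begin{itemize}
\item $\n{Prop}_I$, $\n{Cls}_I$, $\n{LV}_I$, $\n{TCls}_I$, $\n{TProp}_I$ consist of the $x$ with $\ty(x,c)$, where $c$ is $\n{Property}$, $\n{Class}$, $\n{Literal}$, $\n{TotalClass}$, $\n{TotalProperty}$, respectively.
\item For a property $p$, the extensions $\n{PT}_I(p)$ and $\n{PF}_I(p)$ consist of the pairs $\langle x,y\rangle$ with $p(x,y)$ and with $\neg p(x,y)$, respectively.
\item For a class $c$, the extensions $\n{CT}_I(c)$ and $\n{CF}_I(c)$ consist of the $x$ with $\ty(x,c)$ and with $\neg\ty(x,c)$, respectively.
\end{itemize}
These equations and R2 express conditions 1 and 2 of Definition 3.7 of Analyti et al.\ (2008a). Note that condition 1 concerns the classes, which form the domain of $\n{CT}_I$ and $\n{CF}_I$ (for a stricter reading, see Appendix~C). Clauses R1 and E1 say that only properties have extensions, and R3 says that $\n{LV}_I$ contains the plain literals. Every other clause is the condition cited in Table~\ref{tab}, with these equations substituted.

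The requirements left over follow from the clauses. Each built-in name that the conditions use as a property or a class denotes one, by R17 and E5 together with R1, R4, R5, and R7. For the same reason, subjects of $\dom$ and $\rng$ facts are properties, and objects of positive $\ty$, $\dom$, and $\rng$ facts are classes. The inclusions $\n{TCls}_I\subseteq\n{Cls}_I$ and $\n{TProp}_I\subseteq\n{Prop}_I$ follow from E5 and R8. An ill-typed XML literal denotes no element of $\n{LV}_I$, by E4 and C.

RDFS interpretations (their Definitions A.1, A.3, and A.5) are transcribed in the same way. Their two remaining requirements are that well-typed XML literals denote elements of $\n{LV}_I$ and that ill-typed ones are not of type $\n{XMLLiteral}$. Both follow from Definition~\ref{def:int}, by R8 and the axiomatic triple $\subc(\n{XMLLiteral},\n{Literal})$.

\setcounter{section}{2}
\section*{Appendix B: Proofs}

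\prf{Lemma~\ref{lem:comp}}
Let $I$ be an RDFS interpretation. Clauses R1--R17 mention neither negative facts nor $\VE$, so they hold in $I^*$. Clauses E1 and C hold by construction.

For each property $p$, the fact $\neg p(x,y)$ is present exactly when $p(x,y)$ is absent. This gives T2, since $\n{TotalProperty}$ denotes $I(\n{Property})$. Since $\ty$ is a property, it also gives T1, it gives E4, and it makes E2 the contrapositive of R8. Likewise, E3 is the contrapositive of R12, since $p$ and $q$ are properties by R11.

Finally, E5 now requires $\subc(\n{Class},\n{Class})$ and $\subc(\n{Property},\n{Property})$. These follow by R7 and R6 from the axiomatic triples $\subc(\n{Datatype},\n{Class})$ and $\subc(\n{CMP},\n{Property})$.

Conversely, deleting the negative facts of an ERDF interpretation preserves R1--R17. For an ill-typed XML literal $l$, the fact $\ty(l,\n{Literal})$ is absent by E4 and C. $\Box$

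\prf{Proposition~\ref{prop:rdfs}}
Both constructions of Lemma~\ref{lem:comp} preserve the resources, the positive facts, and the names outside $\VE$ with their denotations. Thus, they affect the satisfaction of neither $G$ nor $G'$. Therefore, some RDFS interpretation satisfies $G$ but not $G'$ iff some ERDF interpretation does. $\Box$

\prf{Lemma~\ref{lem:pull}}
Since $I\models G$, every name of $V_O$ other than a Skolem name is in the vocabulary of $I$, so $h$ is defined. Let $J$ be the set of facts that $h$ sends to facts of $I$. As $h(\sk(G))=[I+u](G)$, we have $\sk(G)\subseteq J$.

Take an instance over $V_O$ of any clause of Table~\ref{tab}. Since $h$ agrees with $I$ on built-in names and on literals, it sends this instance to an instance of the same clause over $\Res_I$, which is true in $I$. A fact belongs to $J$ exactly when its image is a fact of $I$, so the original instance is true in $J$. $\Box$

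\prf{Lemma~\ref{lem:least}}
Let $\mathcal{L}$ be the family of Herbrand models contained in $J$, so that $J\in\mathcal{L}$, and let $K=\bigcap\mathcal{L}$. Then, $\sk(G)\subseteq K$, and $K$ satisfies C because $K\subseteq J$. If the premises of an instance of a Horn clause are in $K$, then its conclusions are in every member of $\mathcal{L}$, and thus in $K$.

An instance of T1 or T2 has the form $t\to a\vee\neg a$. If $t\in K$, then every member of $\mathcal{L}$ contains $a$ or $\neg a$. Since $J$ contains only one of the two, all members contain that same one, and so does $K$.

Thus, $K$ is a Herbrand model. It is minimal, because any Herbrand model contained in $K$ belongs to $\mathcal{L}$, and therefore contains $K$. $\Box$

\prf{Proposition~\ref{prop:st}}
1) A stable model of $O=\OG$ is an ERDF interpretation that satisfies $G$ under the valuation $\sk$. Thus, it satisfies $F$.

2) Let $I$ be an ERDF interpretation that satisfies $G$. Lemma~\ref{lem:pull} gives a map $h$ and a Herbrand model $J$ whose facts are sent by $h$ to facts of $I$. Lemma~\ref{lem:least} gives a stable model $K\subseteq J$. By assumption, $K\models F$, so $K$ satisfies a graph $H$ under some valuation $v$, where $H$ is $F$ itself or one of its disjuncts. The names of $H$ are in $V_O$ and are not Skolem names, so $h$ agrees with $I$ on them. Hence, for each $t\in H$,
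\[
[I+(h\circ v)](t)=h\bigl([K+v](t)\bigr),
\]
which is a fact of $I$. Therefore, $I\models H$, and so $I\models F$. $\Box$

\prf{Proposition~\ref{prop:main}}
Apply Proposition~\ref{prop:rdfs}, and then Proposition~\ref{prop:st} with $F=G'$. $\Box$

\setcounter{section}{3}
\setcounter{proposition}{0}
\section*{Appendix C: Two Details of the Published Definition}

Condition 17 of Definition 3.7 of Analyti et al.\ (2008a) is printed with the triple
\[
\subc(\n{TotalProperty},\n{Class}).
\]
Rule (PT3) of their proof, from which they derive that condition, has $\subc(\n{TotalProperty},\n{Property})$ instead, as does E5. The following proposition shows that a correction is necessary.

\begin{proposition}\label{prop:misprint}{\em
With the definition as printed, Propositions~\ref{prop:rdfs} and~\ref{prop:main} are false.}
\end{proposition}

\noindent{\bf Proof:}
Let $G=\{\subp(\subc,\ty)\}$ and $G'=\{\subc(?x,\n{Class}),\ \ty(?x,\n{Property})\}$. Consider an ERDF interpretation $I$, in the printed sense, that satisfies $G$, and let $z=I(\n{TotalProperty})$. The printed axiom gives $\subc(z,\n{Class})$. Then, R7 and R6 give $\subc(z,z)$, and R12 gives $\ty(z,z)$. Thus, $z\in\n{TProp}_I$, and the definition requires $\n{TProp}_I\subseteq\n{Prop}_I$. Hence, $z$ witnesses $I\models G'$. This shows that $G\mE G'$, and so also that $\OG\mS G'$.

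For an RDFS countermodel, take the vocabulary $\VR\cup\VS$ and the resources $R=\mathcal{C}\cup\mathcal{P}$, where
\[
\mathcal{C}=\{\n{Resource},\n{Class},\n{Property}\},\qquad \mathcal{P}=\{\n{Property},\ty,\subc,\subp,\dom,\rng\}.
\]
These eight names denote themselves, and $\n{Datatype}$ denotes $\n{Class}$. The name $\n{CMP}$, and the names $p$ in the lower part of the table in Appendix~A, denote $\n{Property}$. All remaining names denote $\n{Resource}$. The facts are given by these extensions:
\begin{align*}
\n{Property}:\ & R\times R,\\
\ty:\ & (R\times\{\n{Resource}\})\cup(\mathcal{C}\times\{\n{Class}\})\cup(\mathcal{P}\times\{\n{Property}\}),\\
\subc:\ & \{\langle c,c\rangle,\langle c,\n{Resource}\rangle\mid c\in\mathcal{C}\},\\
\subp:\ & \{\langle p,p\rangle,\langle p,\n{Property}\rangle\mid p\in\mathcal{P}\}\cup\{\langle\subc,\ty\rangle\},\\
\dom:\ & (\mathcal{P}\times\{\n{Resource}\})\cup(\{\dom,\rng,\subp\}\times\{\n{Property}\})\cup\{\langle\subc,\n{Class}\rangle\},\\
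\rng:\ & (\mathcal{P}\times\{\n{Resource}\})\cup(\{\ty,\dom,\rng,\subc\}\times\{\n{Class}\})\cup\{\langle\subp,\n{Property}\rangle\}.
\end{align*}
The classes are $\mathcal{C}$ and the properties are $\mathcal{P}$. Clauses R1--R17 can be read off this list. In particular, R12 holds because the extension of $\n{Property}$ is $R\times R$ and the extension of $\subc$ is contained in that of $\ty$. This interpretation satisfies $G$. It does not satisfy $G'$, since the only subclass of $\n{Class}$ is $\n{Class}$, which is not in $\mathcal{P}$. $\Box$

\medskip
The second detail concerns condition 1 of the same definition, which relates $\n{CF}_I(c)$ to the falsity extension of $\ty$. We have read it as a statement about classes $c$. One might instead take it to demand also that
\[
\neg\ty(x,c)\to\ty(c,\n{Class}). \tag{S}
\]
This seems unintended, because declaring all properties total would then force every resource to be a class. Nevertheless, the theorem survives.

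\begin{proposition}{\em
Propositions~\ref{prop:rdfs}, \ref{prop:st}, and~\ref{prop:main} remain true if (S) is added to Table~\ref{tab}.}
\end{proposition}

\noindent{\bf Proof:}
Since (S) is Horn, only the completion $I^*$ needs a substitute $J$. Add one new resource $\star$ to $\Res_I$. Let $h$ send $\star$ to $I(\n{Property})$ and fix all other resources. In $J$, the name $\n{TotalProperty}$ denotes $\star$, and the other names denote as in $I^*$. Let $p(x,y)$ be a fact of $J$ iff $h$ sends it to a fact of $I$ and
\[
p\neq\star,\quad\text{and}\quad y=\star\ \text{only if}\ x=\star. \tag{$\dagger$}
\]
(These restrictions correspond to Observations 1 and 2 in the original proof.)

Without $(\dagger)$, clauses R1--R17 and E5 would pass from $I^*$ to $J$ along $h$, as in Lemma~\ref{lem:pull}. So it suffices to check that their conclusions satisfy $(\dagger)$ whenever their premises do. None of them has $\n{TotalProperty}$ as a predicate or an object. A conclusion has a variable predicate only in R12, where $q=\star$ would force $p=\star$. It has a variable object only in the following clauses. In R4 and R5, $c=\star$ would force $p=\star$. In R6 and R10, the object equals the subject. In R12, the pair $\langle x,y\rangle$ comes from a premise. In R8, R9, and R13, apply $(\dagger)$ to the two premises in turn.

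Now let $\neg p(x,y)$ be a fact of $J$ iff $p$ is a property, $p(x,y)$ is not a fact, and either $y$ is a class or $\subp(\ty,p)$ is not a fact. Then, E1 and C are immediate, and (S) holds because $\subp(\ty,\ty)$ does. Clauses E2, E4, and T1 involve only objects that are classes, and are checked as in Lemma~\ref{lem:comp}. So is E3, since the last requirement on $\neg q(x,y)$ passes to any subproperty $p$ of $q$, by R13. In T2, the premise forces $p=\star$. This is a property by E5 and R8, and $\subp(\ty,\star)$ is excluded by $(\dagger)$, so T2 holds.

Finally, every fact of $I$ is a fact of $J$, and $h$ sends the positive facts of $J$ to facts of $I$. Thus, $I$ and $J$ satisfy the same RDF graphs without names of $\VE$. $\Box$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}\small
\item Analyti, A., Antoniou, G., Dam\'asio, C.~V., \& Wagner, G. (2005). Stable model theory for extended RDF ontologies. In {\em Proc.\ ISWC 2005}, pp.\ 21--36.
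\item Analyti, A., Antoniou, G., Dam\'asio, C.~V., \& Wagner, G. (2008a). Extended RDF as a semantic foundation of rule markup languages. {\em Journal of Artificial Intelligence Research}, 32, 37--94. arXiv:1111.0055.
\item Analyti, A., Antoniou, G., Dam\'asio, C.~V., \& Wagner, G. (2008b). On the computability and complexity issues of Extended RDF. In {\em Proc.\ PRICAI 2008}.
\item Analyti, A., Dam\'asio, C.~V., \& Antoniou, G. (2015). Extended RDF: Computability and complexity issues. {\em Annals of Mathematics and Artificial Intelligence}, 75(3), 267--334.
\item Dam\'asio, C.~V., Analyti, A., \& Antoniou, G. (2010). Embeddings of simple modular extended RDF. In {\em Proc.\ Web Reasoning and Rule Systems (RR 2010)}.
\item de Bruijn, J., \& Heymans, S. (2010). Logical foundations of RDF(S) with datatypes. {\em Journal of Artificial Intelligence Research}, 38, 535--568. arXiv:1401.3858.
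\item Gelfond, M., \& Lifschitz, V. (1988). The stable model semantics for logic programming. In {\em Proc.\ ICLP/SLP 1988}, pp.\ 1070--1080.
\item Hayes, P. (2004). RDF Semantics. W3C Recommendation, 10 February 2004.
\item Herre, H., Jaspars, J., \& Wagner, G. (1999). Partial logics with two kinds of negation as a foundation for knowledge-based reasoning. In Gabbay, D.~M., \& Wansing, H. (Eds.), {\em What is Negation?} Kluwer.
\item Klyne, G., \& Carroll, J.~J. (2004). Resource Description Framework (RDF): Concepts and Abstract Syntax. W3C Recommendation, 10 February 2004.
\item Straccia, U., \& Casini, G. (2022). A minimal deductive system for RDFS with negative statements. arXiv:2202.13750.
\item ter Horst, H.~J. (2005). Completeness, decidability and complexity of entailment for RDF Schema and a semantic extension involving the OWL vocabulary. {\em Journal of Web Semantics}, 3(2--3), 79--115.
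\item van Emden, M.~H., \& Kowalski, R.~A. (1976). The semantics of predicate logic as a programming language. {\em Journal of the ACM}, 23(4), 733--742.
\end{list}

\end{document}
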